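\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HE}{\mathrm{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\HT}{\textsc{HellingerTest}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{A short and sharp analysis of robust hypothesis testing\\ in Hellinger distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suresh showed that the test based on the statistic $(P-Q)/(P+Q)$ tolerates
perturbations in Hellinger distance, with any slackness $\gamma>2+\sqrt2$, at a
constant-factor cost in samples. We give a short proof of this theorem by
expanding a square and applying the triangle and Markov inequalities. It needs
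neither a variance bound nor Bernstein's inequality. The proof works for every
$\gamma>1+\sqrt2$, which is the best possible range for this test.
\end{abstract}

\section{Introduction}

\subsection{Simple hypothesis testing}

Let $P\neq Q$ be known distributions, and let $X^n=X_1,\dots,X_n$ be independent
samples from an unknown distribution $R$. We identify all three distributions
with their densities with respect to a common $\sigma$-finite measure, which
covers both the discrete and the continuous case. In simple hypothesis testing,
$R$ is promised to be $P$ or $Q$, and a test has to say which. Write
$N^*_\delta(P,Q)$ for the least $n$ at which some test errs with probability at
most $\delta$ in both cases. This number is governed by the Hellinger distance
\[
\HE(P,Q)=\frac{1}{\sqrt2}\norm{\sqrt P-\sqrt Q}.
\]
Indeed, for $\delta$ bounded away from $1/2$ and $\HE(P,Q)$ bounded away from
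$1$, it is classical that
\begin{equation}
\label{eq:simple}
N^*_\delta(P,Q)=\Theta\left(\frac{\log(1/\delta)}{\HE^2(P,Q)}\right).
\end{equation}
The two provisos are usually left implicit. They exclude degenerate cases: a
coin toss suffices if $\delta\ge1/2$, and one sample suffices if the supports
are disjoint.

\subsection{Robust hypothesis testing}

Suppose now that $R$ is only promised to be closer, by a factor $\gamma>1$, to
one of the two candidates:
\begin{align*}
\cH_0&:\ \HE(Q,R)\ge\gamma\,\HE(P,R),\\
\cH_1&:\ \HE(P,R)\ge\gamma\,\HE(Q,R).
\end{align*}
Following \citet{suresh}, we call this $\gamma$-robust hypothesis testing and
call $\gamma$ the slackness. The error probability of a test is the supremum,
over all $R$ satisfying one of the hypotheses, of the probability that it
outputs the other one.

The likelihood ratio test fails here, since a single sample can outweigh all
the others. The main theorem of \citet{suresh} is that a test with bounded
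summands, called \HT, solves the problem with
$O_\gamma(\log(1/\delta)/\HE^2(P,Q))$ samples whenever
$\gamma>\sqrt2/(\sqrt2-1)=2+\sqrt2$. The same paper shows that the test
statistic can have mean zero under $\cH_0$ when $\gamma<1+\sqrt2$, and leaves
open the gap between these constants. We give a simpler proof of the theorem,
and this proof also closes the gap.

\subsection{Related works}

The proof in \citet{suresh} has three stages. It bounds the mean of the
statistic by way of the symmetric chi-squared distance, bounds the variance by
splitting the domain according to the size of $R/(P+Q)$, and then applies
Bernstein's inequality.

Robust tests go back to \citet{huber}, and their use with Hellinger distance to
\citet{lecam}. Several other statistics are known to solve the $\gamma$-robust
problem. \citet{birge} separates two Hellinger balls by the likelihood ratio of
two distributions lying between $P$ and $Q$. By an observation of Pensia
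recorded in \citet{modak}, this gives every $\gamma>3$. \citet{baraud} reaches
the threshold $1+\sqrt2$ with the statistic $(\sqrt P-\sqrt Q)/\sqrt{P+Q}$,
shifted by an integral depending on $P$ and $Q$. \citet{baraudbirge} treat
statistics without a shift, such as $(\sqrt P-\sqrt Q)/(\sqrt P+\sqrt Q)$.
\citet{modak} prove that no test works for all $P,Q$ when
$\gamma<\sqrt{2+\sqrt2}$; their slack factor is our $\gamma^2$.

Baraud's argument is the simplest of these that we know. It too has three
stages. The mean is bounded by a short computation
\citep[Proposition~2 and Corollary~1]{baraud}, and the rate
in~\eqref{eq:simple} then comes from a variance bound and a Bernstein-type
inequality. Finishing with Hoeffding's inequality instead, as in the exposition
of \citet{modak}, gives a sample size of order $\HE^{-4}(P,Q)$ rather than
$\HE^{-2}(P,Q)$.

We borrow two ideas from these works. Relating an expectation under $R$ to
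Hellinger distances by completing a square is the idea of
\citet[Propositions~1 and~2]{baraud}, although our square is a different one.
Applying Markov's inequality to the likelihood ratio of two intermediate
distributions is the method of \citet{birge}. Here the intermediate
distributions are mixtures, and they appear only in the analysis.

\section{Contributions}

\subsection{Test statistic}

We analyze the test of \citet{suresh} without modification. Let
\[
f=\frac{P-Q}{P+Q},\qquad T=\frac1n\sum_{i=1}^n f(X_i),
\]
with $f=0$ wherever $P=Q=0$. \HT\ outputs $\cH_0$ if $T>0$, outputs $\cH_1$ if
$T<0$, and tosses a coin if $T=0$. Let $N^H_\delta(P,Q,\gamma)$ be the least
$n$ at which its error probability is at most $\delta$.

Our starting point is that $1+f$ is the ratio of $P$ to the even mixture of $P$
and $Q$, while $e^{-\lambda f}$ is bounded by an affine function of the ratio
of $P$ to an \emph{uneven} mixture. Bounding an exponential moment of $f$ is
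therefore no harder than bounding its mean. One computation of an expectation
replaces all three stages of the earlier proof.

\subsection{Theoretical guarantees}

\begin{Theorem}
\label{thm:main}
Let $\gamma>1+\sqrt2$. Define $k>1$ and $c_\gamma$ by
\[
\gamma=(1+\sqrt2)k^2,\qquad c_\gamma=\frac{(\gamma+1)^2}{(k-1)(k^2-1)}.
\]
For all $P\ne Q$ and all $n$, the error probability of \HT\ for $\gamma$-robust
hypothesis testing is at most $\exp(-n\HE^2(P,Q)/c_\gamma)$. Hence, for every
$\delta\in(0,1)$,
\[
N^H_\delta(P,Q,\gamma)\le
\left\lceil\frac{c_\gamma\log(1/\delta)}{\HE^2(P,Q)}\right\rceil.
\]
\end{Theorem}

Both hypotheses shrink as $\gamma$ grows, so a constant that works for one
$\gamma$ works for all larger ones. In particular, $c_{2+\sqrt2}<250$ serves for
the entire range considered by \citet{suresh}. Combining
Theorem~\ref{thm:main} with~\eqref{eq:simple} gives Theorem~1 of that paper, now
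on the larger range.

\begin{Corollary}
\label{cor:optimal}
Fix $\gamma>1+\sqrt2$. Under the provisos of~\eqref{eq:simple},
\[
N^H_\delta(P,Q,\gamma)
=\Theta\left(\frac{\log(1/\delta)}{\HE^2(P,Q)}\right)
=\Theta\bigl(N^*_\delta(P,Q)\bigr).
\]
\end{Corollary}

The range in Theorem~\ref{thm:main} cannot be extended, even to its endpoint.
Moreover, $c_\gamma$ has the right order of growth, $(\gamma-1-\sqrt2)^{-2}$, as
$\gamma$ decreases to $1+\sqrt2$.

\begin{Theorem}
\label{thm:lower}
Let $\gamma>1$ and $0<c<\infty$. Suppose that for all $P\neq Q$ and all $n$, the
error probability of \HT\ is at most $\exp(-n\HE^2(P,Q)/c)$. Then
\[
\gamma>1+\sqrt2\qquad\text{and}\qquad
c\ge\frac{2(\gamma+1)^4}{(\gamma^2-2\gamma-1)^2}.
\]
\end{Theorem}

Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}. The
other two statements are proved in Section~\ref{sec:other}.

\section{Proof of Theorem~\ref{thm:main}}
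\label{sec:main}

Let $p,q,r$ be the square roots of $P,Q,R$, and put
\[
S=\frac{kP+Q}{k+1},\qquad L=\frac PS\in[0,2],
\]
with $L=1$ wherever $P=Q=0$.

\begin{Lemma}
\label{lem:mean}
Under $\cH_0$,
\[
\EE_R[L]-1\ge\frac{2(k^2-1)}{(\gamma+1)^2}\,\HE^2(P,Q).
\]
\end{Lemma}

\begin{proof}
Let $W=r\sqrt L-\sqrt S$. The squares $W^2=RL-2rp+S$ and $(r-p)^2=R-2rp+P$ have
the same cross term. Since $P$, $R$ and $S$ integrate to one,
\begin{equation}
\label{eq:square}
\EE_R[L]-1=\norm{W}^2-\norm{r-p}^2.
\end{equation}
Next, $(k+1)\sqrt S\,W=(k+1)rp-kp^2-q^2$, which rearranges to
\[
(p+q)(r-q)=(q-kp)(r-p)+(k+1)\sqrt S\,W.
\]
The coefficients on the right satisfy
\[
|q-kp|\le k(p+q),\qquad
(k+1)\sqrt S=\sqrt{(k+1)(kp^2+q^2)}\le\sqrt2\,k(p+q).
\]
Dividing by $p+q$ gives $|r-q|\le k|r-p|+\sqrt2\,k|W|$, and this is trivially
true where $p=q=0$. By the triangle inequality,
\begin{equation}
\label{eq:triangle}
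\norm{r-q}\le k\norm{r-p}+\sqrt2\,k\norm{W}.
\end{equation}
Put $h=\norm{r-q}/\gamma$, so that $\cH_0$ reads $\norm{r-p}\le h$. The left side
of~\eqref{eq:triangle} is $(1+\sqrt2)k^2h$, and the first term on the right is
at most $k^2h$. Hence $\norm{W}\ge kh$, and~\eqref{eq:square} gives
$\EE_R[L]-1\ge(k^2-1)h^2$. Finally,
$\sqrt2\,\HE(P,Q)\le\norm{r-q}+\norm{r-p}\le(\gamma+1)h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exchanging $P$ and $Q$ changes the sign of $T$, so we may assume $\cH_0$. The
test can then err only if $T\le0$. Let $\lambda=(k-1)/(k+1)$. Since
$e^{\lambda f}\ge1+\lambda f>0$,
\[
e^{-\lambda f}\le\frac1{1+\lambda f}=\frac{P+Q}{2S}=1-\frac{k-1}{2}(L-1),
\]
and where $P=Q=0$ both ends equal $1$. By Markov's inequality, independence and
Lemma~\ref{lem:mean},
\[
\Pr(T\le0)\le\left(\EE_R\bigl[e^{-\lambda f}\bigr]\right)^n
\le\left(1-\frac{\HE^2(P,Q)}{c_\gamma}\right)^n
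\le\exp\left(-\frac{n\HE^2(P,Q)}{c_\gamma}\right).\qedhere
\]
\end{proof}

\section{Proofs of other results}
\label{sec:other}

\subsection{Proof of Corollary~\ref{cor:optimal}}

The choices $R=P$ and $R=Q$ satisfy $\cH_0$ and $\cH_1$ respectively, so
$N^*_\delta(P,Q)\le N^H_\delta(P,Q,\gamma)$. Given Theorem~\ref{thm:main}, we
only need the lower bound in~\eqref{eq:simple}. We recall its standard proof by
the Hellinger affinity, an argument that goes back to \citet{lecam}.

Suppose that a test chooses $Q$ with probability $\phi(X^n)$, and that its error
probabilities under $P$ and $Q$ are $\alpha,\beta\le\delta<1/2$. Two
applications of the Cauchy--Schwarz inequality give
\begin{align*}
\bigl(1-\HE^2(P,Q)\bigr)^n
&=\int\phi\sqrt{P^{\otimes n}Q^{\otimes n}}
 +\int(1-\phi)\sqrt{P^{\otimes n}Q^{\otimes n}}\\
&\le\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}\\
&\le\sqrt{(\alpha+\beta)(2-\alpha-\beta)}
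\ \le\ \sqrt{4\delta(1-\delta)}.
\end{align*}
Therefore
\[
N^*_\delta(P,Q)\ge
\frac{\log\frac1{4\delta(1-\delta)}}{2\log\frac1{1-\HE^2(P,Q)}}.
\]
For $\delta$ bounded away from $1/2$, the numerator is
$\Omega(\log(1/\delta))$. For $\HE(P,Q)$ bounded away from $1$, the denominator
is $O(\HE^2(P,Q))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We perturb the example of \citet[Theorem~2]{suresh}, which is the case $a=1$ of
what follows. Let $a_\gamma=2\gamma^2/(\gamma+1)^2<2$, and fix $a$ with
$\max(1,a_\gamma)<a<2$. Writing $B(\cdot)$ for the Bernoulli distribution, take
\[
P=B(2\epsilon),\qquad Q=B(0),\qquad R=B(a\epsilon).
\]
For fixed $s,t\ge0$ we have
$2\HE^2(B(s\epsilon),B(t\epsilon))=(\sqrt s-\sqrt t)^2\epsilon+O(\epsilon^2)$.
So as $\epsilon\to0$,
\[
\frac{\HE^2(P,Q)}{\epsilon}\to1,\qquad
\frac{\HE(Q,R)}{\HE(P,R)}\to\frac{\sqrt a}{\sqrt2-\sqrt a}>\gamma,
\]
and $\cH_0$ holds for all small $\epsilon$. If $K$ of the samples equal $1$,
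then $nT=(K-n\epsilon)/(1-\epsilon)$.

Fix an integer $m\ge1$ and set $\epsilon=m/n$. For large $n$, the test errs
whenever $K=m-1$. As $n\to\infty$, the law of $K$ tends to the Poisson
distribution with mean $am$, so the assumed error bound yields
\[
e^{-am}\frac{(am)^{m-1}}{(m-1)!}\le e^{-m/c}.
\]
Take $m$-th roots and let $m\to\infty$. Stirling's formula gives
$ae^{1-a}\le e^{-1/c}$, and so
\[
0<\frac1c\le a-1-\log a\le\frac{(a-1)^2}{2}.
\]
Now let $a$ decrease to $\max(1,a_\gamma)$. We find that $a_\gamma>1$ and
$c\ge2/(a_\gamma-1)^2$. These are the two claims, because
$a_\gamma-1=(\gamma^2-2\gamma-1)/(\gamma+1)^2$. \qed

\section{Conclusion}

The robustness and the sample complexity of \HT\ both follow from the
identity~\eqref{eq:square} and the inequality~\eqref{eq:triangle}. The
resulting threshold $1+\sqrt2$ is exact for this test, and it matches the one
that \citet{baraud} obtained for a different statistic. We do not address
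whether some other test achieves a slackness between $\sqrt{2+\sqrt2}$ and
$1+\sqrt2$, a question raised by \citet{modak}.

\end{document}
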